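\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{On Altruism and Spite in Games with Pairwise Payoffs:
Exact Approximation Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Altruism and Spite with Pairwise Payoffs}
\institute{}
\maketitle

\begin{abstract}
A player of level $\lambda\in[-1,1]$ maximizes her own payoff plus $\lambda$
times the payoffs of all the others. We determine exactly how well Nash
equilibria can be approximated under such preferences, in games with many
players, at most $q$ actions each, and payoffs in $[0,1]$ that each depend on
the actions of at most two players. Regret is measured in the original payoff
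units. For every fixed $q\ge2$ and every fixed common level $\lambda\neq0$,
any constant error above $(1-1/q)(1-\lambda)$ is attainable in polynomial time,
and any constant error below it is PPAD-hard. For selfish players every
positive constant is attainable, and if altruism and spite occur together then
none is. We also treat normal-form games in which a common level $\lambda>0$ is
part of the input. There the error $1-\lambda$ of the social optimum is
PPAD-hard to improve by any constant factor: with two players for
well-supported equilibria, and with a large enough constant number of players
for approximate Nash equilibria.
\end{abstract}

\section{Introduction}

People often care about what happens to others, for better or for worse.
Economists model this by adding a multiple $\lambda$ of the other players'
payoffs to a player's own. Positive values express \emph{altruism} and negative
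values express \emph{spite}.

Fasoulakis, Bakopoulos, Akasiadis and Chalkiadakis~\cite{FBAC} asked what such
preferences do to the computation of approximate Nash equilibria (NE). For two
players of a common level $\lambda>0$, they showed that the social optimum is a
$(1-\lambda)$-NE. They proved no lower bound on the attainable error, and left
games with more players for future work. In this paper we ask exactly how much
accuracy altruism makes attainable, and what spite does to it.

Our contributions are as follows. Call a game \emph{pairwise} if every payoff
lies in $[0,1]$ and depends on the actions of at most two players. Fix a bound
$q\ge2$ on the number of actions, and a finite nonempty set $\cL\subset[-1,1]$
of rational levels that the players may have. Put
\begin{equation}\label{eq:star}
\varepsilon^*(q,\cL)=
\begin{cases}
0 & \text{if }\cL=\{0\},\\
\infty & \text{if }\min\cL<0<\max\cL,\\
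(1-1/q)(1-\min\cL) & \text{otherwise.}
\end{cases}
\end{equation}
We prove that finding an $\varepsilon$-NE of a pairwise game with these levels
takes polynomial time for every fixed $\varepsilon>\varepsilon^*$, and is
PPAD-complete for every fixed $0<\varepsilon<\varepsilon^*$
(Corollary~\ref{cor:main}).

Thus the threshold jumps from $0$ to almost $1-1/q$ as soon as the players
depart from self-interest. It then falls linearly with altruism and rises
linearly with spite. In the third case of~\eqref{eq:star}, the hard games have
bounded degree (depending on $q$, $\cL$ and $\varepsilon$), while the algorithm
applies to \emph{all} games with efficiently computable expected payoffs. The
same threshold therefore holds for graphical games in that case.

We then return to few players with many actions, and let $\lambda>0$ be part of
the input. The social optimum is a pure profile, so it is even a
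$(1-\lambda)$-well-supported NE. We show that this guarantee is optimal for
bimatrix games: improving it by any constant factor is PPAD-complete. The same
holds for ordinary approximate NE, with a number of players that depends only
on the factor (Theorem~\ref{thm:few}). In these hard instances $1-\lambda$ is
inverse polynomial.

The main difficulty is that, just below the threshold, a player is guaranteed
to follow her own interest only slightly better than a random guesser would.
We construct a \emph{ratchet} that turns this small advantage into a force of
any prescribed direction on players who maximize welfare.

\section{Preliminaries}

\paragraph{Basic game-theoretic concepts.}
There are $n$ players. Player $i$ has $q_i\le q$ actions and a payoff
$u_i\in[0,1]$. Functions of pure profiles are extended to mixed profiles $x$ by
expectation. If $i$ maximizes a utility $U_i$, her \emph{regret} is
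$\max_aU_i(a,x_{-i})-U_i(x)$.

\begin{definition}[Approximate equilibria]
A profile is an $\varepsilon$-NE if all regrets are at most $\varepsilon$. It
is an $\varepsilon$-well-supported NE ($\varepsilon$-WSNE) if every action
played with positive probability is within $\varepsilon$ of a best response.
\end{definition}

Write $t_+=\max\{t,0\}$ and $\gap(z,G)=G_+-zG$. This is the regret of a
two-action player who gains $G$ from action $1$ and plays it with probability
$z$. It is affine in $z$, and it is $1$-Lipschitz and positively homogeneous in
$G$. We reduce from two known problems.

\begin{proposition}[{\cite[Theorem 4.4]{Pure}}]\label{prop:poly}
Finding a $\frac1{20}$-NE of a two-action polymatrix game of maximum degree
three, with payoffs in $[0,1]$, is PPAD-hard.
\end{proposition}

\begin{proposition}[{\cite[Theorem 5.1]{BCCH}}; see also~\cite{APSY}]
\label{prop:mm}
Let $f$ be a multilinear quadratic polynomial on $[0,1]^d$ with coefficients in
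$[-1,1]$. Let each variable be marked as maximizing ($\sigma_k=1$) or
minimizing ($\sigma_k=-1$). For some $\epsilon=1/\mathrm{poly}(d)$, it is
PPAD-hard to find an \emph{$\epsilon$-stationary} point, that is, a point $z$
with $\sigma_k\,\partial_kf(z)(z'_k-z_k)\le\epsilon$ for all $k$ and all
feasible $z_k'$.
\end{proposition}

\paragraph{Altruism and spite.}
Following~\cite{MM08,FBAC}, player $i$ has a \emph{level}
$\lambda_i\in[-1,1]$, and in the \emph{modified game} she maximizes
\[
U_i=u_i+\lambda_i\sum_{j\ne i}u_j .
\]
Regrets and equilibria refer to these utilities, which we do not rescale.

\begin{definition}[Pairwise games]
A game is pairwise if every $u_i$ depends on the actions of at most two
players, who need not include $i$. A \emph{bystander} is a player with only one
action.
\end{definition}

The modified version of a pairwise game is a polymatrix game, up to terms that
do not affect regrets. Approximating NE is in PPAD for polymatrix and for
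normal-form games~\cite{DGP}, so in our completeness results only hardness
needs proof.

\section{Game theoretic aspects of altruism and spite}

Let $W=\sum_iu_i$ be the social welfare. Then
\begin{equation}\label{eq:dec}
U_i=\lambda_iW+(1-\lambda_i)u_i .
\end{equation}
For a common level $\lambda>0$, this shows that a pure social optimum is a
$(1-\lambda)$-WSNE with any number of players. We now collect four tools. The
first lets us design the two terms of~\eqref{eq:dec} separately.

\begin{lemma}\label{lem:by}
Take a pairwise game, a number $\mu\ne0$, and a sum $\Pi$ of nonzero terms $T$,
each depending on the actions of at most two players. By adding one bystander
per player and $r_T=\lceil2\|T\|_\infty/|\mu|\rceil$ bystanders per term, we
can obtain a pairwise game with $W=\Pi/\mu+\mathrm{const}$.
\end{lemma}
\begin{proof}
Give the bystander of player $i$ the payoff $1-u_i$, and each bystander of $T$
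the payoff $\frac12+T/(r_T\mu)$.\qed
\end{proof}

A \emph{guesser} has actions $0,\dots,q-1$ and a \emph{target}, which is
determined by the actions of others. Her \emph{bet} $b$ equals $1$ if she plays
the target and $0$ otherwise.

\begin{lemma}\label{lem:guess}
Let a guesser maximize $\kappa b+\Pi$, where $\kappa>0$ and her action changes
$\Pi$ by at most $\kappa\delta$. Suppose that the target equals $a$ with
probability at least $1-\delta/2$, and that her regret is at most
$\kappa(1-1/q-3\delta)$. Then she plays $a$ with probability at least
$1/q+\delta$.
\end{lemma}
\begin{proof}
If that probability is $p$, switching to $a$ gains at least
$\kappa\big((1-p)(1-\delta)-\delta\big)\ge\kappa(1-p-2\delta)$.\qed
\end{proof}

Next we define the ratchet. For $e\in\{0,1\}$, $a\in\{0,\dots,q-1\}$ and real
$t$, put
\begin{align*}
\beta_{ea}(t)&=\Big(\tfrac13-\dist\big(t-a-\tfrac e2,\;q\mathbb Z\big)\Big)_+,\\
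\Gamma(t,p)&=\sum_{e,a}p_{ea}\int_0^t
\Big(\beta_{ea}(s)-\frac1q\sum_{a'}\beta_{ea'}(s)\Big)\,ds .
\end{align*}
The vectors $p_0,p_1$ will be the action distributions of two groups of
guessers. The function $\Gamma$ is $C^1$, linear in $p$, and periodic in $t$.
Nevertheless its slope is always positive when the guessers beat chance.

\begin{lemma}\label{lem:rat}
Let $p_0,p_1$ be probability vectors. Then $|\Gamma|\le\frac12$,
$|\partial_t\Gamma|\le1$, and $\partial_t\Gamma$ is $2$-Lipschitz in $t$. If
$p_{ea}\ge1/q+\delta$ whenever $\beta_{ea}(t)>0$, then
$\partial_t\Gamma(t,p)\ge\delta/12$.
\end{lemma}
\begin{proof}
Each $\beta_{ea}$ has period $q$ and integral $\frac19$ over a period. So each
integral in $\Gamma$ is periodic, with modulus at most $\frac19$. Moreover,
\[
\partial_t\Gamma=\sum_{e,a}\beta_{ea}(t)\,(p_{ea}-1/q).
\]
For fixed $e$, the functions $\beta_{ea}$ are $1$-Lipschitz, are at most
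$\frac13$, and have disjoint supports. Finally, one of $t$ and $t-\frac12$ is
within $\frac14$ of an integer, so some $\beta_{ea}(t)$ is at least
$\frac1{12}$.\qed
\end{proof}

The last tool imitates a convex function by bilinear terms. Gadgets of this
kind appear in~\cite{BCCH,APSY}.

\begin{lemma}\label{lem:thr}
Let $0\le\chi''\le K$ on $[-1,1]$. Put $\theta_h=-1+2h/H$,
$d_h=\chi'(\theta_h)-\chi'(\theta_{h-1})$ and
\[
T_\chi(t,w)=\chi'(-1)\,t+\sum_{h=1}^Hw_hd_h(t-\theta_h),
\qquad t\in[-1,1],\ w\in[0,1]^H.
\]
If $\gap(w_h,\partial_{w_h}T_\chi)\le\gamma$ for all $h$, then
$|\partial_tT_\chi-\chi'(t)|\le4K/H+H^2\gamma$.
\end{lemma}
\begin{proof}
Let $w_h^*=\mathbf 1[t\ge\theta_h]$. At $w^*$ the derivative telescopes to
within $2K/H$ of $\chi'(t)$. The hypothesis says that
$d_h|t-\theta_h||w_h-w_h^*|\le\gamma$. Hence $d_h|w_h-w_h^*|\le H\gamma$
unless $|t-\theta_h|<1/H$. There is at most one such exception, and it
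contributes at most $d_h\le2K/H$.\qed
\end{proof}

\section{Computational complexity of approximate equilibria under altruism
or spite}

\subsection{Many players}

\begin{theorem}\label{thm:many}
Fix $q\ge2$, $\cL\ne\{0\}$ and $0<\varepsilon<(1-1/q)(1-\min\cL)$. Finding an
$\varepsilon$-NE of a pairwise game with at most $q$ actions per player and
levels in $\cL$ is PPAD-complete. This holds even if every player affects only
a bounded number of payoffs, where the bound depends on $q$, $\cL$ and
$\varepsilon$.
\end{theorem}

The idea is to make welfare maximizers follow an arbitrary vector field
$F(m)$. For large $L$, the derivative of
$\frac1L\sum_vF_v(m)\Gamma(Lm_v,p_v)$ in $m_v$ is almost
$F_v(m)\,\partial_t\Gamma$. The guessers keep the second factor positive.

\begin{proof}
Let $\lambda=\min\cL$ and write $\varepsilon=(1-\lambda)(1-1/q-3\delta)$ with
$\delta>0$. Note that $\varepsilon\le2$. Let $\mu\ne0$ be a level of largest
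modulus.

Take a game as in Proposition~\ref{prop:poly}, with player set $V$. For
$m\in[0,1]^V$, let $F_v(m)\in[-1,1]$ be the advantage of action $1$ for $v$.
It is affine in the coordinates of the at most three neighbours of $v$, with
slopes of modulus at most $2$. We must find $m$ with
$\gap(m_v,F_v(m))\le\frac1{20}$ for all $v$.

We choose integers $L,\ 1/\gamma,\ M,\ \sqrt\Lambda,\ N$ in this order. Each is
large enough in terms of $q,\cL,\delta$ and the earlier choices, and none
depends on the input. Constants in $O(\cdot)$ depend only on $q$.

\smallskip\noindent\emph{A fixed quadratic polynomial.}
Let $\psi(t)=\cos(2\pi t/q)-\cos(\pi/q)$. This is a strictly decreasing
function of $\dist(t,q\mathbb Z)$, and it vanishes at distance $\frac12$. For
$z=(m,F,s,p)\in[-1,1]^{2+4q}$, define the $C^1$ function
\[
\phi(z)=\frac FL\,\Gamma(Lm,p)
+\frac1{L^2}\sum_{e,a}s_{ea}\,\psi\big(Lm-a-\tfrac e2\big).
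\]
Approximate $\phi$ within $\gamma/2$ in the $C^1$ norm by a rational
polynomial. Write that polynomial as a sum of terms $c\,\ell(z)^d$, where each
$\ell$ is a rational linear form with $|\ell|\le1$ on the cube. For each term,
choose an integer $K$ that makes $\chi(t)=ct^d+Kt^2$ convex on $[-1,1]$, and
replace the term by $T_\chi(\ell(z),w)-K\ell(z)^2$ with fresh variables $w$.
By Lemma~\ref{lem:thr} with $H$ large, we obtain a quadratic polynomial
$Q(z,w)$ and a constant $\gamma'>0$ such that
\begin{equation}\label{eq:Q}
\gap(w_h,\partial_{w_h}Q)\le\gamma'\text{ for all }h
\quad\Longrightarrow\quad
\|\nabla_zQ-\nabla\phi\|_\infty\le\gamma .
\end{equation}
Both are fixed before $M$ is chosen.

\smallskip\noindent\emph{The game.}
A \emph{crowd} consists of $M$ two-action players, and its value is the
fraction of them who play $1$. For each $v\in V$ we create:
\begin{itemize}
\item a crowd with value $m_v$, and $2q$ crowds with values $s_{vea}$;
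\item one two-action player $w_{vh}$ for each variable $w_h$ of $Q$;
\item for each $e\in\{0,1\}$, a \emph{caller} with action
$c_{ve}\in\{0,\dots,q-1\}$, and $N$ guessers with target $c_{ve}$, of whom a
fraction $p_{vea}$ play $a$.
\end{itemize}
Guessers have level $\lambda$, and their payoffs are their bets. The other
players above have level $\mu$ and payoff $0$. With
$z_v=(m_v,F_v(m),s_v,p_v)$, let
\[
\Pi=\Lambda\sum_vQ(z_v,w_v)+\sqrt\Lambda\sum_{v,e}s_{v,e,c_{ve}} .
\]
Since $Q$ is quadratic, $\Pi$ is a sum of terms in at most two players. Apply
Lemma~\ref{lem:by}, giving the bystanders level $\mu$. By~\eqref{eq:dec}, a
guesser maximizes $(1-\lambda)b+(\lambda/\mu)\Pi$, and the other players listed
above maximize $\Pi$. The game has bounded degree.

\smallskip\noindent\emph{Analysis.}
Take an $\varepsilon$-NE. From now on $z_v$ and $w_v$ denote expected values.
The regret of player $w_{vh}$ is $\Lambda\gap(w_{vh},\partial_{w_h}Q)\le2$.
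So~\eqref{eq:Q} applies to every $v$ once $\Lambda\ge2/\gamma'$.

Consider a crowd with expected value $y$. Let $G$ be the derivative of
$\sum_v\phi(z_v)$ with respect to $y$. The gradient of $Q$ is affine, so it
commutes with expectation. For large $M$ and $\Lambda$, every member of the
crowd therefore gains $\frac\Lambda M(G+O(\gamma))$ from action $1$. Averaging
the regret bounds of the members gives
\begin{equation}\label{eq:crowd}
\gap(y,G)\le 2M/\Lambda+O(\gamma)=O(\gamma).
\end{equation}

Suppose that $\beta_{ea}(Lm_v)>0$. Then $Lm_v-a-e/2$ is within $\frac13$ of
$q\mathbb Z$, while for $a'\ne a$ the corresponding distance exceeds
$\frac23$. So for some $\psi_0>0$ depending only on $q$, we have
$G\ge\psi_0/L^2$ for the crowd $s_{vea}$ and $G\le-\psi_0/L^2$ for the crowds
$s_{vea'}$. For small $\gamma$, \eqref{eq:crowd} gives $s_{vea}\ge\frac34$ and
$s_{vea'}\le\frac14$.

The caller thus loses at least $\sqrt\Lambda/2$ on any action other than $a$.
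She plays such an action with probability at most
$4/\sqrt\Lambda\le\delta/2$. For large $N$, one guesser changes $\Pi$ by at
most $(1-\lambda)\delta$. Since $|\lambda/\mu|\le1$, Lemma~\ref{lem:guess}
gives $p_{vea}\ge1/q+\delta$.

By Lemma~\ref{lem:rat}, $\rho_v:=\partial_t\Gamma(Lm_v,p_v)\ge\delta/12$. For
the crowd $m_v$ we have $G=\rho_vF_v(m)+O(1/L)$, where the error includes the
terms of the neighbours of $v$. Now~\eqref{eq:crowd} yields
\[
\gap(m_v,F_v(m))\le\frac{12}\delta\,O(\gamma+1/L)\le\frac1{20},
\]
as required.\qed
\end{proof}

When both signs occur, hardness follows directly from
Proposition~\ref{prop:mm}.

\begin{theorem}\label{thm:mixed}
If $\min\cL<0<\max\cL$, then for every fixed $\varepsilon>0$, finding an
$\varepsilon$-NE of a pairwise game with at most two actions per player and
levels in $\cL$ is PPAD-complete.
\end{theorem}
\begin{proof}
Turn each variable of $f$ into a two-action player with payoff $0$. Give her a
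positive level if the variable is maximizing, and a negative level otherwise.
Use Lemma~\ref{lem:by} to make $W=Kf+\mathrm{const}$. The regret of player $k$
is $K|\lambda_k|\gap(z_k,\sigma_k\partial_kf)$. For polynomially large $K$,
every $\varepsilon$-NE is therefore $\epsilon$-stationary.\qed
\end{proof}

\subsection{Few players}

\begin{theorem}\label{thm:few}
Fix $\delta\in(0,1)$. The following problems on normal-form games are
PPAD-complete when a common level $\lambda\in(0,1)$ is part of the input:
\begin{enumerate}
\item[(a)] finding a $(1-\delta)(1-\lambda)$-WSNE with two players;
\item[(b)] finding a $(1-\delta)(1-\lambda)$-NE with $k$ players, for a
constant $k=k(\delta)$.
\end{enumerate}
In the hard instances, $1-\lambda$ is inverse polynomial.
\end{theorem}

With few players we cannot afford one ratchet per variable. So we first show
that it suffices to steer a single parameter $\omega$ of a common-payoff game
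until a measurement $S$ vanishes.

\begin{lemma}\label{lem:cross}
From an instance of Proposition~\ref{prop:mm}, one can construct in polynomial
time a piecewise linear family of matrices $P_\omega$, $\omega\in[-1,1]$, two
sets of vectors $\cD^+,\cD^-$, and polynomially bounded numbers $B$ and
$1/\tau$, with the following properties. All entries have modulus at most $B$,
and those of $P_\omega$ are $B$-Lipschitz in $\omega$. With
\[
S(y)=\max_{d\in\cD^+}d^Ty-\max_{d\in\cD^-}d^Ty,
\]
every $\tau$-NE $(x,y)$ of the game in which both players maximize
$x^TP_\omega y$ satisfies:
\begin{enumerate}
\item[(i)] if $|\omega|\ge\frac12$, then $\sgn(\omega)S(y)<0$;
\item[(ii)] if $|S(y)|\le\tau$, then a solution of the instance can be computed
from $(\omega,x,y)$ in polynomial time.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: splitting the variables between Row and Column.}
Using $z_iz_j=(\frac{z_i+z_j}2)^2-(\frac{z_i-z_j}2)^2$, write the quadratic
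part of $f$ as a sum of terms $\pm\chi(\ell(z))$, where $\chi(t)=ct^2$ and
$c>0$. Replace each term by $\pm T_\chi(\ell(z),w)$. Its fresh variables are
maximizing for the sign $+$ and minimizing for the sign $-$. By
Lemma~\ref{lem:thr}, with $H$ polynomial, a stationary point of the new
function at a suitable inverse polynomial accuracy solves the instance.

Assign the fresh variables to Row and the old ones to Column. After rescaling
and renaming, we may assume the following.
\begin{itemize}
\item The function $f(\xi,z)$ is affine in Row's variables $\xi$ and affine in
Column's variables $z$. All variables range over $[-1,1]$.
\item All partial derivatives have modulus at most $\frac1{10}$, even when the
variables range over $[-2,2]$.
\item We seek an $\epsilon$-stationary point, with $\epsilon\le1$ inverse
polynomial.
\end{itemize}
Let $w_1,\dots,w_m$ be the minimizing variables of both players, with $m\ge1$.
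Give Column one more variable $w_0$, which does not occur in $f$.

\smallskip\noindent\emph{Step 2: making every variable maximizing.}
Enlarge the range of each $w_k$ to $[-2,2]$. Give the player who does not own
$w_k$ two variables $a_k^+,a_k^-\in[0,1]$. Pad with unused variables, so that
each player has $\nu-1$ variables. For $0\le l\le J:=m+\nu$, put
\[
\pi_l(\omega)=(-1)^{J-l+1}\sgn(\omega)
\min\big\{1,\;(2(J+1)|\omega|-l)_+\big\}.
\]
Then $\pi_J=-\sgn\omega$ when $|\omega|\ge\frac12$. Also, for $l\ge1$,
\begin{equation}\label{eq:pi}
\pi_l\ne0\quad\Longrightarrow\quad\pi_{l-1}=-\sgn\pi_l .
\end{equation}
Define
\[
\Psi_\omega=f+\sum_{k=0}^m
\big(a_k^+(w_k-1)-a_k^-(w_k+1)+2\pi_kw_k\big),
\]
which is still affine in each player's variables. Let $\rho=\epsilon/10$. Call
a point \emph{stable} if every variable whose derivative in $\Psi_\omega$
exceeds $\rho$ is at its upper end, and every variable whose derivative is
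below $-\rho$ is at its lower end.

Let $r_k=w_k/2$ if Column owns $w_k$, and $r_k=a_k^+-a_k^-$ otherwise. Thus
$r_k\in[-1,1]$ depends only on Column's variables. At a stable point, for
$\sigma=\pm1$:
\begin{enumerate}
\item[(A)] if $\pi_k=\sigma$, then $r_k=\sigma$;
\item[(B)] if $\sigma\pi_k\ge0$, and either $\sigma r_k>\frac23$ or
$\sigma w_k>1+\rho$, then $r_k=\sigma$.
\end{enumerate}
Indeed, $\sigma w_k>1+\rho$ forces $a_k^+-a_k^-=\sigma$. So in (B) we always
have $\sigma(a_k^+-a_k^-)>\frac23$. The derivative in $w_k$ is
$a_k^+-a_k^-+2\pi_k+\partial_{w_k}f$. In both (A) and (B) it has sign $\sigma$
and modulus above $\frac12$. Hence $w_k=2\sigma$, which gives $r_k=\sigma$.

Call a stable point \emph{good} if $\pi_k=0$ and $|r_k|\le\frac23$ for all
$1\le k\le m$. We claim that a good point solves the instance. By (B),
$|w_k|\le1+\rho$ for these $k$, so $w_k$ is interior and
$|a_k^+-a_k^-+\partial_{w_k}f|\le\rho$. If $\partial_{w_k}f>\rho$, then
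$a_k^->0$, and stability of $a_k^-$ gives $w_k\le-1+\rho$. Likewise
$\partial_{w_k}f<-\rho$ gives $w_k\ge1-\rho$. Clipping all $w_k$ to $[-1,1]$
changes each derivative of $f$ by at most $\rho$. The result is
$\epsilon$-stationary.

Now put
\[
S_2=\max_{0\le k\le m}\Big(r_k+\frac k{4m}\Big)
-\max_{0\le k\le m}\Big(-r_k+\frac k{4m}\Big).
\]
We claim that every stable point that is not good satisfies
\begin{equation}\label{eq:S2}
|S_2|\ge\frac1{12m},\qquad\text{and}\qquad
\sgn S_2=\pi_m\ \text{ if }|\pi_m|=1 .
\end{equation}
If $|r_k|\le\frac23$ for all $k\ge1$, then some $\pi_k$ with $k\ge1$ is
nonzero, and $|r_0|=1$ by~\eqref{eq:pi} and (A). So there is always a largest
$k$ with $|r_k|>\frac23$. Let $\sigma=\sgn r_k$. If $r_k=\sigma$, put $k^*=k$.
Otherwise $k\ge1$, and (B) gives $\sigma\pi_k<0$. Then $r_{k-1}=\sigma$
by~\eqref{eq:pi} and (A), and we put $k^*=k-1$.

In both cases $\sigma r_{k^*}+\frac{k^*}{4m}=1+\frac{k^*}{4m}$. On the other
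hand, $-\sigma r_l+\frac l{4m}$ is at most $1+\frac{k^*-1}{4m}$ for $l<k^*$,
and at most $\frac23+\frac14$ for $l\ge k^*$. So
$\sigma S_2\ge\frac1{12m}$. If $|\pi_m|=1$, then $k=m$ and $\sigma=\pi_m$ by
(A). This proves~\eqref{eq:S2}.

\smallskip\noindent\emph{Step 3: the matrices.}
Each player chooses an \emph{item} from $\{0,\dots,\nu\}$. The items
$k=2,\dots,\nu$ stand for her variables. With such an item she also chooses an
endpoint $c$ of the range of that variable. Put $M=10(\nu+1)^3$. To the action
$(k,c)$ we assign the vector with $Mc/k$ in coordinate $k$ and zeros elsewhere.
Items $0$ and $1$ get the zero vector. Write $\xi(x)$ and $z(y)$ for the
expected vectors of the two players.

Let $g_0=h_0=0$, and for $k\ge1$ let
\[
g_k=k-(k+1)(-\pi_{m+k})_+,\qquad h_k=k-(k+1)(\pi_{m+k})_+ .
\]
For a row $i$ with item $k$ and a column $j$ with item $l$, set
\[
P_\omega(i,j)=g_k+h_l-M\,\mathbf 1[k=l\ge1]+\eta\,\Psi_\omega(\xi(i),z(j)).
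\]
Let $X_k,Y_k$ be the probabilities of item $k$ under $x,y$. Define
\begin{gather*}
A=\max_{k\ge1}(k-MY_k),\qquad \bar k=\sum_kkY_k,\\
S_1=\max\{A,\tfrac12\}-\max\{\bar k,\tfrac12\},\qquad
S(y)=S_1+\eta\,S_2(z(y)).
\end{gather*}
This $S$ is a difference of two maxima of polynomially many linear functions on
the simplex, which defines $\cD^\pm$. Put
$\theta=\min\{\rho/6,1/(96m)\}$. Choose an inverse polynomial $\eta\le1$ such
that $\eta|\Psi_\omega|\le\theta/4$ and $\eta|S_2|\le\frac15$ at all profiles.
A polynomial bound $B$ clearly exists.

\smallskip\noindent\emph{Step 4: well-supported equilibria.}
Let $(x,y)$ be a $\tau'$-WSNE, where $\tau'=\min\{\theta,\eta\rho\}/2$. If we
ignore the $\Psi$ term, Row values item $k$ at $g_k-MY_k\mathbf 1[k\ge1]$, and
Column values it at $h_k-MX_k\mathbf 1[k\ge1]$. Let $\alpha,\alpha'\ge0$ be
their respective best values. Every item in use is within $\theta$ of the best
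value. We have
\begin{equation}\label{eq:low}
g_k<k\ \Longrightarrow\ \alpha\ge k-1,\qquad
h_k<k\ \Longrightarrow\ \alpha'\ge k-1 .
\end{equation}
This is trivial for $k=1$. For $k\ge2$, $g_k<k$ and~\eqref{eq:pi} give
$g_{k-1}=k-1$ and $h_{k-1}=-1$, so $Y_{k-1}=0$. The second implication is
symmetric.

Call an item \emph{heavy} for a player if she gives it probability above
$(\nu+1)/M$. Each player has a heavy item. If a nonzero item is heavy for one
player, the other does not use it. Fix an item $k_0$ that is heavy for Row, so
that $\alpha\le k_0+\theta$. Let $K$ be the set of items heavy for Column.

Every $l\in K$ has $\alpha'-\theta\le h_l\le\alpha'$. By~\eqref{eq:low},
$K\subset[\alpha'-\theta,\alpha'+1]$. So $K$ consists of one integer or two
consecutive ones. By the choice of $M$, the mean $\bar k$ is within
$\frac1{10}$ of $[\min K,\max K]$. There are three cases.

\emph{Case 1: $k_0>\max K$.} Then $Y_{k_0}=0$, so
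$A\ge k_0\ge\max\{1,\bar k+\frac9{10}\}$. Hence $S_1\ge\frac12$ and
$S\ge\frac15$.

\emph{Case 2: $k_0<\min K$.} If $g_k=k$, then
$k-MY_k\le\alpha\le k_0+\theta$. If $g_k<k$, then $k\le k_0+1\le\min K$
by~\eqref{eq:low}, and $k-MY_k<0$ when $k=\min K$. Thus
$A\le\min K-1+\theta$, while $\bar k\ge\min K-\frac1{10}\ge\frac9{10}$. Hence
$S_1\le-\frac25$ and $S\le-\frac15$.

\emph{Case 3: $k_0\in K$.} Then $k_0=0$ and $\alpha,\alpha'\le\theta$.
By~\eqref{eq:low}, $g_k=h_k=k$ for all $k\ge2$. So $MX_k,MY_k\ge k-\theta>0$.
Both players therefore use item $k$, which gives $MX_k,MY_k\le k+\theta$.

Let $\hat\xi_k,\hat z_k$ be the expected endpoints, conditional on item $k$.
They are within $\theta$ of $\xi(x)_k$ and $z(y)_k$. The derivatives of
$\Psi_\omega$ at the two points differ by at most $3\theta\le\rho/2$, and the
values of $S_2$ differ by at most $4\theta\le\frac1{24m}$. The two actions of
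item $k$ differ in payoff by the corresponding derivative at $(\xi(x),z(y))$,
multiplied by a factor of at least $\eta$. Since $\tau'\le\eta\rho/2$, the
point $(\hat\xi,\hat z)$ is stable.

Suppose that it is not good. If $S_1>0$, then $1-MY_1>\frac12>\alpha$. So
$g_1<1$, and $\pi_m=1$ by~\eqref{eq:pi}. If $S_1<0$, then $\bar k>\frac12$ and
$1\in K$. So $h_1\le\theta$, and $\pi_m=-1$. By~\eqref{eq:S2}, the terms $S_1$
and $S_2$ never have opposite signs, and $|S|\ge\eta/(24m)$.

In summary, $|S|<\eta/(24m)$ yields a good point. If $\omega\le-\frac12$, then
$g_\nu=\nu$ and $h_\nu=-1$. This forces $Y_\nu=0$ and $k_0=\nu$, which is
Case~1. If $\omega\ge\frac12$, then likewise $X_\nu=0$ and $K=\{\nu\}$, which
is Case~2.

\smallskip\noindent\emph{Step 5: approximate equilibria.}
In a $\tau$-NE, the actions more than $\sqrt\tau$ below a best response have
total probability at most $\sqrt\tau$ for each player. Move this probability to
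a best response. We obtain a $(1+4B)\sqrt\tau$-WSNE, and $S$ changes by at most
$4B\sqrt\tau$. So (i) and (ii) hold for a small enough inverse polynomial
$\tau$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:few}]
It suffices to prove hardness at every constant error below $1$ for utilities
$\Pi+b_i$, where $\Pi$ is polynomially bounded, $b_i\in[0,1]$, and $\sum_ib_i$
is constant. Indeed, with $k$ players put
\[
u_i=\frac1{1+\delta/2}
\Big(b_i+\frac\delta4+\frac{1-\lambda}{1+(k-1)\lambda}\,\Pi\Big),
\qquad\text{where }(1-\lambda)\|\Pi\|_\infty\le\frac\delta4 .
\]
Then $u_i\in[0,1]$, and~\eqref{eq:dec} gives
$U_i=\frac{1-\lambda}{1+\delta/2}(\Pi+b_i)+\mathrm{const}$. Error
$(1-\delta)(1-\lambda)$ for $U_i$ is thus error at most $1-\delta/2$ for
$\Pi+b_i$. In particular, no deviation raises the expectation of $\Pi$ by more
than $2$.

\smallskip\noindent\emph{The common construction.}
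Apply Lemma~\ref{lem:cross}. Row chooses a row $i$, a vector $d$ in the
disjoint union of $\cD^+$ and $\cD^-$, and a \emph{position}
$u\in\{-L,\dots,L\}$. Let $\sigma(d)=\pm1$ indicate the set containing $d$.
Column chooses a column $j$ and a position
$v\in\{-L-\frac12,\dots,L+\frac12\}$. Let
\[
\Pi=\Lambda\Big(P_{u/L}(i,j)+\frac\tau{4B}\,d_j\Big)-(u-v)^2+\Theta .
\]
The term $\Theta$ is specified below. It is bounded by a constant, does not
depend on $i,j,v$, and changes by at most a constant $C\ge1$ when $u$ changes
by one. We write $o(1)$ for quantities that become as small as we like when
$\Lambda$, and then $L$, are large enough polynomials. In particular,
$\Lambda B/L=o(1)$.

Take an equilibrium, and let $\bar u=\E u$ and $\bar v=\E v$. Column can move
to the position nearest to $\bar u$. Hence $\E(v-\bar u)^2\le\frac94$, and
$|\bar u-\bar v|\le\frac32$. Row can move to the position $u^*$ nearest to
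$\bar v$. Hence $\E(u-\bar v)^2\le\frac94+(C+1)\E|u-u^*|$, which gives
\begin{equation}\label{eq:conc}
\E|u-\bar u|=O(C),
\end{equation}
with an absolute implied constant.

Let $\omega=\bar u/L$, and let $x,y$ be the distributions of $i,j$.
By~\eqref{eq:conc}, replacing $P_{u/L}$ by $P_\omega$ changes the expectation
of $\Pi$ by $o(1)$, also after a deviation in $i$ alone or in $j$ alone. So
$(x,y)$ has regret at most $3/\Lambda+\tau/2\le\tau$ in $P_\omega$. If
$|S(y)|\le\tau$, we are done by (ii).

Suppose that $S(y)>\tau$; the case $S(y)<-\tau$ is symmetric. By (i),
$\bar u<L/2$, and so $\Pr[u=L]=o(1)$. Replacing a vector of $\cD^-$ by the best
vector of $\cD^+$ raises $\Pi$ by at least
$\Lambda\tau^2/(4B)-2\|\Theta\|_\infty$ in expectation. So $\sigma(d)=1$ with
probability $1-o(1)$, and with probability $1$ in a WSNE. We now derive a
contradiction in each part.

\smallskip\noindent\emph{Part (a).}
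Take $\Theta=0$, $b_{\rm Row}=\mathbf 1[\sigma(d)(u-v)>0]$ and
$b_{\rm Col}=1-b_{\rm Row}$. Consider the smallest position that occurs in
either support. It is below $L/2$, so its owner can increase it by one.
Against an opposing position $\frac12$ ahead, the square is unchanged and she
gains $1$ from her bet. Against a position at least $\frac32$ ahead, the bet is
unchanged and she gains at least $2$ from the square. The remaining term
changes by $o(1)$. So an action in her support is at least $1-o(1)$ below a
best response, a contradiction.

\smallskip\noindent\emph{Part (b).}
Let $\delta'=\delta/8$ and $q=\lceil1/\delta'\rceil$, so that
$1-\delta/2\le1-1/q-3\delta'$. Let $C=\lceil100/\delta'\rceil$. Choose a
constant $H$ much larger than $C^2$, and then a constant $N\ge CH/\delta'$.

For $e\in\{0,1\}$, add $N$ guessers whose target is the integer nearest to
$u/H-e/2$, taken modulo $q$. Let $p_e$ be the empirical distribution of their
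actions. For each guesser with bet $b$, add a bystander with $b_i=1-b$. Row and
Column have $b_i=0$. There are $k=4N+2$ players. Put
\[
\Theta=\sigma(d)\,CH\,\Gamma(u/H,p).
\]
One guesser changes $\Theta$ by at most $CH/N\le\delta'$.

Let $t=\bar u/H$. By~\eqref{eq:conc}, we have $|u/H-t|<\frac16$ except with
probability $O(C/H)\le\delta'/2$. On this event, $\beta_{ea}(t)>0$ implies that
the target of group $e$ is $a$. Lemmas~\ref{lem:guess} and~\ref{lem:rat} give
$\partial_t\Gamma(t,\E p)\ge\delta'/12$.

Now let Row replace $u$ by $\min\{u+1,L\}$. Since $\Gamma$ is linear in $p$ and
$\partial_t\Gamma$ is Lipschitz, the expectation of $\Theta$ rises by at least
\[
C\big(\delta'/12-O(C/H)\big)-o(1)\ge8 .
\]
The expected square rises by at most $2(\bar u-\bar v)+1\le4$. The remaining
term changes by $o(1)$. So the expectation of $\Pi$ rises by more than $2$, a
contradiction.\qed
\end{proof}

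For a fixed level $\lambda$, both problems can be solved in quasi-polynomial
time by sampling~\cite{LMM}. So Theorem~\ref{thm:few} has to let $\lambda$ tend
to $1$, unless all of PPAD has quasi-polynomial algorithms.

\section{Regret under altruism or spite}

We now match Theorem~\ref{thm:many}. A player who already plays $a$ with
probability $x_{ia}$ can raise her own payoff by at most $1-x_{ia}$ by
switching to $a$. This suggests the \emph{score}
\[
s_{ia}(x)=\lambda_iW(a,x_{-i})-(1-\lambda_i)\,x_{ia},
\]
which depends on the game only through its welfare.

\begin{algorithm}
\caption{Balancing the scores}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a game, levels $\lambda_i$, and $\gamma\in(0,1]$.
\STATE Let every $x_i$ be uniform, and let $h_i=1/(q_i\lceil4/\gamma\rceil)$.
\WHILE{there are $i,a,b$ with $x_{ib}>0$ and $s_{ia}(x)>s_{ib}(x)+\gamma$}
\STATE Move probability $h_i$ from $b$ to $a$ in $x_i$.
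\ENDWHILE
\STATE \textbf{Return} $x$.
\end{algorithmic}
\end{algorithm}

\paragraph{\bf Analysis of Algorithm~\ref{alg}.}
The following guarantee does not need the game to be pairwise.

\begin{theorem}\label{thm:alg}
Take any game with payoffs in $[0,1]$, whose levels are all nonnegative or all
nonpositive. Algorithm~\ref{alg} stops after $O(nq/\gamma^2)$ moves, and then
every player $i$ has regret at most $(1-1/q_i)(1-\lambda_i)+\gamma$. It runs in
polynomial time for fixed $\gamma$ whenever expected payoffs can be computed in
polynomial time.
\end{theorem}
\begin{proof}
The entries of $x_i$ remain multiples of $h_i$, so every move is feasible.
Players of level $0$ never move, since their scores are equal at the uniform
strategy. Let $\sigma$ be the common sign of the other levels, and put
\[
\Phi(x)=\sigma W(x)-\sum_{i:\lambda_i\ne0}
\frac{1-\lambda_i}{2|\lambda_i|}\,\|x_i\|_2^2 .
\]
A move of player $i$ raises $\Phi$ by
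\[
\frac{h_i(s_{ia}-s_{ib})-(1-\lambda_i)h_i^2}{|\lambda_i|}
\ \ge\ h_i\gamma-2h_i^2\ \ge\ \frac{h_i\gamma}2 .
\]
The uniform start minimizes every $\|x_i\|_2$, and $0\le W\le n$. So $\Phi$
rises by at most $n$ in total, which bounds the number of moves.

At the end, $s_{ia}\le\sum_bx_{ib}s_{ib}+\gamma$ for all $i$ and $a$. That is,
\[
\lambda_i\big(W(a,x_{-i})-W(x)\big)
\le(1-\lambda_i)\big(x_{ia}-\|x_i\|_2^2\big)+\gamma .
\]
Also $u_i(a,x_{-i})-u_i(x)\le1-x_{ia}$. By~\eqref{eq:dec}, the regret of $i$ is
at most $(1-\lambda_i)(1-\|x_i\|_2^2)+\gamma$. Finally,
$\|x_i\|_2^2\ge1/q_i$.\qed
\end{proof}

\begin{corollary}\label{cor:main}
Fix $q\ge2$, a finite nonempty set $\cL\subset[-1,1]$ of rational levels, and
$\varepsilon>0$. Consider pairwise games with at most $q$ actions per player
and levels in $\cL$. Finding an $\varepsilon$-NE takes polynomial time if
$\varepsilon>\varepsilon^*(q,\cL)$, and is PPAD-complete if
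$\varepsilon<\varepsilon^*(q,\cL)$.
\end{corollary}
\begin{proof}
Theorems~\ref{thm:many}, \ref{thm:mixed} and~\ref{thm:alg} cover every
$\cL\ne\{0\}$. Let $\cL=\{0\}$. Rounding an exact NE shows that some
$\varepsilon$-NE uses strategies from a grid of constant size. A player whose
payoff does not depend on her own action has no regret. The regret of any other
player depends on her own strategy and at most one more. So every component of
the constraint graph has at most one cycle, and dynamic programming as
in~\cite{KLS} finds a solution.\qed
\end{proof}

\section{Related Work}

The model of altruism comes from De Marco and Morgan~\cite{MM08}. Its
algorithmic study in bimatrix games, together with spite, was begun
in~\cite{FBAC}. That paper obtains error $1+\lambda$ for two players of a
common level $\lambda<0$, because their game is close to zero-sum.
Corollary~\ref{cor:main} shows that with many players spite has the opposite
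effect. Other work on altruism mostly concerns the efficiency of equilibria,
e.g.~\cite{CKKS}. For a common level, \eqref{eq:dec} makes the modified game a
near-potential game in the sense of~\cite{COP}.

For selfish players, the closest exact result is due to Deligkas, Fearnley,
Hollender and Melissourgos~\cite{Graph}: the threshold for two-action graphical
games is $\frac12$. With bystanders that cancel the welfare, it implies the
lower bound $(1-\lambda)/2$ for two-action graphical games. It does not give
the factor $1-1/q$ for $q\ge3$. Such a transfer also cannot work for pairwise
games, where the selfish problem is easy. For selfish polymatrix games, every
error above $\frac12$ is attainable~\cite{DFSS}, and with two actions the
threshold lies between about $0.088$ and $0.191$~\cite{Pure,KM}.

Deng, Li, Wang and Zhang~\cite{DLWZ} show, under the exponential time
hypothesis for PPAD, that every error below $1$ needs quasi-polynomial time for
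some constant number of selfish players. With bystanders, this gives a
conditional quasi-polynomial lower bound for the problem in
Theorem~\ref{thm:few}(b). Our PPAD-hardness has no selfish counterpart, unless
PPAD has quasi-polynomial algorithms~\cite{LMM}.

Several of our tools have precedents. Replacing a player by a crowd is a
standard device, e.g.~\cite{CCT}. The linear response to payoff differences in
Algorithm~\ref{alg} is akin to Rosenthal's model of bounded
rationality~\cite{Ros}. The ratchet is named after the periodic potentials of
Brownian motors~\cite{Rei}. Searching along a one-parameter family of easy
games is the method of~\cite{Rank1} for rank-one games, where the family is
zero-sum. The items in Lemma~\ref{lem:cross} play the part of the zero-sum game
that spreads probability over the variables in~\cite{DGP,CDT}; here this has to
be done with common payoffs.

\section{Conclusions and future work}

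We determined the approximation threshold of pairwise games for every fixed
number of actions and every fixed finite set of levels. We also showed that the
social optimum gives the best attainable well-supported guarantee in altruistic
bimatrix games, as a multiple of $1-\lambda$, when the level is part of the
input.

Three questions remain open. Our bystanders care about the joint action of two
other players, so the lower bound does not cover games whose \emph{original}
payoffs are polymatrix. The degree in Theorem~\ref{thm:many} grows as the error
approaches the threshold, and we do not know the threshold for a given degree.
Finally, Theorem~\ref{thm:few}(b) settles only the limit of many players. We do
not know the best factor for approximate NE with a given number of them.

\end{document}
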